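\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Maps}{\mathtt{Maps}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{New Polyhedral Passages from Non-Isometric Affine Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex solid is Rupert if a slightly larger copy of it fits through a straight tunnel bored in it. High-precision searches by Gosain and Grimmer found no such passage for ten highly symmetric polyhedra. We prove that every convex polyhedron in $\R^3$ having an affine symmetry that is not an isometry is Rupert. In particular, every affine image of a Platonic, Archimedean, or Catalan solid is Rupert unless it is similar to the original. For small distortions of such a solid, the Nieuwland constant exceeds one by at least a constant multiple of the distortion. Each of the ten solids is a limit of Rupert polyhedra, so no computation that tolerates errors in the vertices can show that it lacks a passage. Our condition on the symmetries is best possible: by a computer-free but non-explicit construction, every finite subgroup of $O(3)$ is the full symmetry group of a convex polyhedron that is not Rupert.
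\end{abstract}

\section{Introduction.}
In the 17th century, Wallis confirmed Prince Rupert's claim that a cube can be pushed through a tunnel in an equal cube. Nieuwland later found room for a cube $3\sqrt2/4$ times as large, which is optimal~\cite{BGHJ}. The best such factor for a convex body $K$ is its Nieuwland constant $\mu_K$, and $K$ is called \emph{Rupert} when $\mu_K>1$.

Most later work has examined symmetric solids one at a time. Scriba~\cite{Scriba} and Jerrard, Wetzel, and Yuan~\cite{JWY} treated the other Platonic solids, and the latter authors suggested that all convex polyhedra might be Rupert. Passages for most Archimedean, Catalan, and Johnson solids followed~\cite{CYZ,SY23,Fred}. Gosain and Grimmer~\cite{GG} then optimized passages for all of these solids to an accuracy of $10^{-12}$. For ten of them, listed in Table~\ref{tab}, they found none, and they concluded that further precision was unlikely to help.

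The first convex polyhedron proved not to be Rupert was the Noperthedron of Steininger and Yurkevich~\cite{SY25}, whose proof checks about 18 million cases by computer. Exact constants have since been found for the octahedron~\cite{SB} and for cubes, cross-polytopes, and uniform prisms~\cite{XY}. Xiang and Yao~\cite{XY} also report that Hervay has given Lean proofs of the constants of all Platonic, Archimedean, Catalan, and Johnson solids. We know that work only through their account, and nothing below depends on it.

Less is known about what happens when a solid is deformed. Bezdek et al.~\cite{BGHJ} found passages through rectangular boxes, and Scott~\cite{Scott} gave sufficient conditions based on special polygonal or prismatic sections. Neither covers a slightly stretched snub cube or Noperthedron. Yet such perturbations matter for any numerical search, which sees the vertices only approximately.

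\subsection{Our Contributions.}
A linear distortion turns the symmetries of a polyhedron into affine symmetries, which typically no longer preserve lengths. We show that any one such symmetry produces a passage (Theorem~\ref{thm:main}). This has three consequences for convex polyhedra in $\R^3$.
\begin{itemize}
\item Every oblique prism is Rupert. So is every affine image of a Platonic, Archimedean, or Catalan solid that is not similar to the original (Corollary~\ref{cor:affine}).
\item If $P$ is one of these solids and $T$ has condition number $\kappa\le2$, then $\mu_{TP}\ge1+c_P(\kappa-1)$ with $c_P>0$. When $P$ is not Rupert, this order of growth is exact (Theorem~\ref{thm:rate}).
\item Almost every linear image of each of the ten solids, and of the Noperthedron, is Rupert (Corollary~\ref{cor:affine}). Hence, no level of precision can turn the negative evidence of~\cite{GG} into a proof. Any proof must use exact information about the solid.
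\end{itemize}
We then show that symmetry alone can give nothing more. A finite group of linear maps is the affine symmetry group of a non-Rupert polyhedron if and only if it consists of isometries (Theorem~\ref{thm:groups}). Moreover, there is a centrally symmetric polyhedron none of whose small perturbations is Rupert (Corollary~\ref{cor:stable}). The earlier non-Rupert polyhedra known to us are individual examples verified by computer. Our construction needs no computer, but gives no bound on the number of vertices.

Section~\ref{sec:methods} develops our method for producing passages, and Section~\ref{sec:results} proves these results.

\section{Preliminaries and Methodology.}\label{sec:methods}
A \emph{convex body} is a compact convex subset of $\R^3$ with nonempty interior. All polyhedra are convex bodies. An \emph{affine symmetry} of $K$ is an affine map taking $K$ onto itself. We write $h_K(x)=\max_{v\in K}v^Tx$ for the support function and $w_K(x)=h_K(x)+h_K(-x)$ for the width. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. We set $\kappa=\sigma_1/\sigma_3$ and $\sym N=(N+N^T)/2$.

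A \emph{frame} is a $3\times2$ matrix $X$ with orthonormal columns. Frames form a compact three-dimensional manifold $\mathcal F$, and the shadows of $K$ are the sets $X^TK$. In this notation, the usual description of passages by shadows~\cite{SY23,GG} reads
\[
\mu_K=\sup\{\mu\ge0 \mid \mu Y^TK+t\subseteq X^TK \text{ for some } X,Y\in\mathcal F,\ t\in\R^2\}.
\]
Always $\mu_K\ge1$. Comparing widths of shadows shows that $K$ is not Rupert provided that
\begin{equation}\label{eq:width}
\text{for all } X,Y\in\mathcal F \text{ there is a unit } \xi\in\R^2 \text{ with } w_K(Y\xi)\ge w_K(X\xi).
\end{equation}

\paragraph{Passages from Affine Self-Maps.}
Rather than optimizing over pairs of shadows, we optimize over the set of matrices
\[
\Maps(K)=\{N\in\R^{3\times3}\mid NK+t\subseteq K\text{ for some }t\in\R^3\}.
\]
This set is convex, is closed under products, and contains the linear part of every affine symmetry. Also, $\Maps(TK)=T\,\Maps(K)\,T^{-1}$ for invertible $T$.

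It contains many matrices of rank one as well. Let $D=K-K$, with polar $D^\circ=\{q\mid h_D(q)\le1\}$. Then
\begin{equation}\label{eq:rankone}
pq^T\in\Maps(K)\qquad\text{for all } p\in D,\ q\in D^\circ .
\end{equation}
Indeed, $q^TK$ is an interval of length at most one. So $pq^TK$ lies in a translate of the segment $[0,p]$, and $K$ contains a translate of that segment.

\begin{lemma}\label{lem:sigma}
If $N\in\Maps(K)$ and $R\in O(3)$, then $\mu_K\ge\sigma_2(N)\ge\lambda_2(\sym(R^TN))$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_2(N)$. For the first inequality we may assume $\sigma>0$. In suitable orthonormal coordinates, the quadratic form $\|N^Tx\|^2-\sigma^2\|x\|^2$ equals $\alpha^2x_1^2-\beta^2x_3^2$. So it vanishes on a plane. If $X$ is a frame spanning this plane, then $Y=N^TX/\sigma$ is a frame. Applying $X^T$ to $NK+t\subseteq K$ gives $\sigma Y^TK+X^Tt\subseteq X^TK$.

For the second, let $\lambda=\lambda_2(\sym(R^TN))$. There is a plane on whose unit vectors $\|Nx\|\ge x^TR^TNx\ge\lambda$. Hence $\sigma_2(N)\ge\lambda$ by the Courant--Fischer theorem.
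\end{proof}

We regard this lemma as essentially known. Its plane is the classical circular section of an ellipsoid, and the second inequality is due to Fan and Hoffman~\cite{FH}. Linear maps between polytopes were used to build passages by Satheeskumar and Benoit~\cite[Theorem 10]{SB}. Xiang and Yao~\cite[Section 3]{XY} expressed the constants of cubes and cross-polytopes through singular values.

We apply the lemma along a segment starting at a symmetry. Let $M,E\in\Maps(K)$, and write the polar decomposition of $M$ as $M=R\Sigma$ with $\Sigma=I+\delta A$ and $0<\delta\le1$. For $0<\varepsilon<1$, the matrix $N=M\big((1-\varepsilon\delta)I+\varepsilon\delta E\big)$ lies in $\Maps(K)$ and satisfies $R^TN=I+\delta\big(A+\varepsilon\Sigma(E-I)\big)$. Therefore
\begin{equation}\label{eq:step}
\mu_K\ \ge\ 1+\delta\,\lambda_2\big(A+\varepsilon\sym(\Sigma(E-I))\big).
\end{equation}

\paragraph{Existence of Ascent Directions.}
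The difficult case is $\sigma_2(M)=1$. It occurs for every symmetry when a solid is stretched in a single direction, and the resulting bound $\mu_K\ge1$ is useless. The next lemma shows that for polyhedra, some direction $E$ always improves this bound, although possibly only at second order in $\varepsilon$.

\begin{lemma}\label{lem:ascent}
Let $P$ be a polyhedron and $A$ a symmetric matrix with $\lambda_1(A)>0$ and $\lambda_2(A)\ge0$. Let $\delta\ge0$ be such that $\Sigma=I+\delta A$ is positive definite. Then there is $E\in\Maps(P)$ such that
\[
\lambda_2\big(A+\varepsilon\sym(\Sigma(E-I))\big)>0\qquad\text{for all sufficiently small }\varepsilon>0 .
\]
\end{lemma}
\begin{proof}
If $\lambda_2(A)>0$, take $E=I$. Otherwise, work in an orthonormal eigenbasis $e_1,e_2,e_3$ of $A$, so that $Ae_2=0$ and $\Sigma e_2=e_2$. Write $B=\sym(\Sigma(E-I))$ and $D=P-P$. Rescaling $P$ does not change $\Maps(P)$, so we may assume that $e_2$ lies on the boundary of $D$. Then $h_D(e_2)\ge1$.

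\emph{Case 1: $h_D(e_2)>1$.} Choose $p\in D$ with $p^Te_2>1$ and $q\in D^\circ$ with $q^Te_2=1$, and let $E=pq^T$. Then $B_{22}=p^Te_2-1>0$. The leading $2\times2$ block of $A+\varepsilon B$ has first entry $\lambda_1(A)+O(\varepsilon)$ and determinant $\varepsilon\lambda_1(A)B_{22}+O(\varepsilon^2)$. For small $\varepsilon>0$ this block is positive definite, so $\lambda_2(A+\varepsilon B)>0$.

\emph{Case 2: $h_D(e_2)=1$.} Describe the polyhedron $D$ by finitely many inequalities $f_j^Tx\le1$. Those that are tight at $e_2$ have $f_j=e_2+b_j$ with $b_j\in e_2^\perp$. Consider the quadratic program
\[
\min\ \tfrac12a^T\Sigma a-e_3^Ta\qquad\text{s.t.}\quad a\in e_2^\perp,\quad b_j^Ta\le0\ \text{ for all tight } j .
\]
It is feasible and strongly convex, so it has a minimizer $a$. Its constraints are linear and $\Sigma$ preserves $e_2^\perp$. Hence the optimality conditions provide multipliers $\beta_j\ge0$ with
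\[
\Sigma a+b=e_3,\qquad\text{where } b=\sum\beta_jb_j .
\]
For small $\tau>0$, the point $p=e_2+\tau a$ satisfies all the inequalities defining $D$. Likewise, $q=e_2+\tau b$ is a convex combination of $e_2$ and the $f_j$, all of which lie in $D^\circ$. Fix such a $\tau$ and let $E=pq^T$. Since $p^Te_2=q^Te_2=1$,
\[
2Be_2=\Sigma(E-I)e_2+(E^T-I)\Sigma e_2=\tau\Sigma a+\tau b=\tau e_3 .
\]
Consequently,
\[
A+\varepsilon B=\begin{pmatrix}\lambda_1(A)+\varepsilon B_{11}&0&*\\0&0&\varepsilon\tau/2\\ *&\varepsilon\tau/2&*\end{pmatrix}.
\]
For small $\varepsilon>0$, the first entry is positive and the determinant $-(\lambda_1(A)+\varepsilon B_{11})\varepsilon^2\tau^2/4$ is negative. A symmetric $3\times3$ matrix with these properties has exactly two positive eigenvalues.

In both cases, $E\in\Maps(P)$ by~\eqref{eq:rankone}.
\end{proof}

\section{New Passages and Their Limits.}\label{sec:results}

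\subsection{Passages for Distorted Solids.}
\begin{theorem}\label{thm:main}
Every convex polyhedron in $\R^3$ with an affine symmetry that is not an isometry is Rupert.
\end{theorem}
\begin{proof}
Let $M$ be the linear part of the symmetry. Then $M$ and $M^{-1}$ lie in $\Maps(P)$, and $|\det M|=1$. Since $\sigma_2(M^{-1})=1/\sigma_2(M)$, we may assume $\sigma_2(M)\ge1$. Also $\sigma_1(M)>1$, because $M$ is not orthogonal. Write $M=R\Sigma$ in polar form. Lemma~\ref{lem:ascent} applies with $A=\Sigma-I$ and $\delta=1$, and then~\eqref{eq:step} gives $\mu_P>1$.
\end{proof}

The theorem does not extend to all convex bodies. A non-spherical ellipsoid of revolution has many non-isometric affine symmetries. However, its width in a unit direction depends only on the coordinate of that direction along the axis. For any two frames, $X\xi$ and $Y\xi$ agree in this coordinate for some unit $\xi$, so~\eqref{eq:width} holds.

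Call a subgroup of $O(3)$ \emph{irreducible} if it preserves no line. The symmetry groups of the Platonic, Archimedean, and Catalan solids are all irreducible.

\begin{corollary}\label{cor:affine}
Let $P$ be a polyhedron, and let $T$ be an invertible linear map.
\begin{enumerate}
\item[(a)] If the Euclidean symmetry group of $P$ is irreducible, then $TP$ is Rupert whenever $T$ is not a similarity.
\item[(b)] If $P$ has an affine symmetry whose linear part is not $\pm I$, then $TP$ is Rupert for all $T$ outside a proper algebraic subset of the matrices.
\item[(c)] If $P$ is an oblique prism, then $P$ is Rupert.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose $TP$ is not Rupert, and let $g$ be the linear part of an affine symmetry of $P$. By Theorem~\ref{thm:main}, $TgT^{-1}$ is orthogonal. That is,
\begin{equation}\label{eq:commute}
g^T(T^TT)g=T^TT .
\end{equation}
In (a), every eigenspace of $T^TT$ is then invariant under the group, so $T$ is a similarity. In (b), the polynomial condition~\eqref{eq:commute} cannot hold for all $T$, since only $\pm I$ preserve every inner product.

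For (c), write $P=F+[-v,v]$ with $F$ a polygon in a plane through the origin. The linear map fixing this plane and negating $v$ is a symmetry of $P$. It is an isometry only if the prism is right.
\end{proof}

Table~\ref{tab} solves~\eqref{eq:commute} for the ten solids without a passage in~\cite{GG} and for the Noperthedron. Each of them is a limit of Rupert polyhedra with the same combinatorial type.

\begin{table}[t]
\centering
\begin{tabular}{|p{5.2cm}|p{3.5cm}|p{5.8cm}|}
\hline
Solid $P$ & Symmetry used & $TP$ is Rupert unless $T$ is\\
\hline
Rhombicosidodecahedron, snub cube, snub dodecahedron, deltoidal and pentagonal hexecontahedra & An irreducible group & a similarity\\
\hline
J72, J73, J75, J77, Noperthedron & A rotation of order at least three & a rescaling of the rotation axis, followed by a similarity\\
\hline
J74 & Reflections in two coordinate planes & diagonal, followed by an isometry\\
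\hline
\end{tabular}
\caption{Linear images shown to be Rupert by Theorem~\ref{thm:main}. Up to similarity, the maps $T$ have five parameters. The exceptions in the three rows have zero, one, and two.}
\label{tab}
\end{table}

\subsection{Lower Bounds for Platonic, Archimedean, and Catalan Solids.}
For some distortions, the passage is completely explicit. Each of these solids has a rotation of order three, which in suitable orthonormal coordinates is the cyclic permutation $g(x_1,x_2,x_3)=(x_2,x_3,x_1)$. Take $T=\mathrm{diag}(s,1,1/s)$ with $s>1$. Then $TgT^{-1}$ has singular values $s,s,s^{-2}$, so Lemma~\ref{lem:sigma} gives
\[
\mu_{TP}\ge s=\sqrt{\kappa(T)} .
\]
Indeed, the shadow of $TP$ along the third axis is a copy of its shadow along the first, enlarged by $s$. For example, $s=1+10^{-13}$ makes the snub cube Rupert by a relative change smaller than the accuracy used in~\cite{GG}.

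The gain is in fact linear in every direction of distortion, including those where Lemma~\ref{lem:ascent} gives only second-order ascent.

\begin{theorem}\label{thm:rate}
Let $P$ be a polyhedron whose Euclidean symmetry group is irreducible. There are constants $c_P,C_P>0$ such that every invertible $T$ with $\kappa(T)\le2$ satisfies
\[
1+c_P(\kappa(T)-1)\ \le\ \mu_{TP}\ \le\ \big(1+C_P(\kappa(T)-1)\big)\mu_P .
\]
\end{theorem}
\begin{proof}
Center $P$ at its centroid and let $G\subset O(3)$ be its finite symmetry group. Composing $T$ with a similarity, we may assume that $T$ is symmetric, with smallest eigenvalue $1$ and largest eigenvalue $\kappa=\kappa(T)$.

For the upper bound, suppose $P$ lies between the centered balls of radii $\rho_1<\rho_2$, and set $\ell=1+(\kappa-1)\rho_2/\rho_1$. Since $\|T^{\pm1}-I\|\le\kappa-1$, both $TP$ and $T^{-1}P$ lie in $\ell P$. Thus $\ell^{-1}P\subseteq TP\subseteq\ell P$, which gives $\mu_{TP}\le\ell^2\mu_P$.

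For the lower bound, we first find a strongly distorted symmetry. Let $v$ be a unit vector with $Tv=v$. By irreducibility, the average of $(gv)(gv)^T$ over $G$ is $I/3$. So the average of $\|TgT^{-1}v\|^2$ is
\[
\tfrac13\operatorname{tr}(T^2)\ \ge\ \tfrac13(\kappa^2+2)\ \ge\ \big(1+\tfrac13(\kappa-1)\big)^2 .
\]
Hence some $M=TgT^{-1}$ has $\sigma_1(M)\ge1+(\kappa-1)/3$. Since $|\det M|=1$, we have $\sigma_1(M^{-1})\ge\sqrt{\sigma_1(M)}$. Replacing $M$ by its inverse if necessary, we obtain a symmetry $M$ of $TP$ with
\begin{equation}\label{eq:distorted}
\sigma_2(M)\ge1\qquad\text{and}\qquad \tfrac17(\kappa-1)\le\sigma_1(M)-1\le\kappa-1\le1 .
\end{equation}

Now suppose no $c_P$ works. Then there are normalized maps $T_k$ with $1<\kappa(T_k)\le2$ and $(\mu_{T_kP}-1)/(\kappa(T_k)-1)\to0$. Take symmetries $M_k=R_k\Sigma_k$ as in~\eqref{eq:distorted}, and write $\Sigma_k=I+\delta_kA_k$ with $\delta_k=\sigma_1(M_k)-1$. Then $\lambda_1(A_k)=1$ and $\lambda_2(A_k)\ge0$. Moreover,
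\[
\sigma_3(M_k)\ge(1+\delta_k)^{-2}\ge\max\{1-2\delta_k,\ 1/4\},
\]
so $\lambda_3(A_k)\ge-2$. Along a subsequence, $T_k\to T$, $A_k\to A$, and $\delta_k\to\delta\ge0$, where $T$ is invertible and $\Sigma=I+\delta A$ is positive definite.

Lemma~\ref{lem:ascent} provides $E\in\Maps(TP)$ and $\varepsilon\in(0,1)$ with
\[
\gamma:=\lambda_2\big(A+\varepsilon\sym(\Sigma(E-I))\big)>0 .
\]
The matrices $E_k=T_kT^{-1}ETT_k^{-1}$ lie in $\Maps(T_kP)$ and converge to $E$. Applying~\eqref{eq:step} to $M_k$ and $E_k$ gives $\mu_{T_kP}\ge1+\delta_k(\gamma-o(1))$. Since $\delta_k\ge(\kappa(T_k)-1)/7$, this is a contradiction.
\end{proof}

If such a $P$ is not Rupert, it is therefore the only minimizer of the Nieuwland constant in its affine class, up to similarity, and $\mu_{TP}-1$ has exact order $\kappa(T)-1$ near it. The next theorem shows that this situation occurs for every finite irreducible group.

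\subsection{Non-Rupert Polyhedra with Prescribed Symmetry.}
\begin{theorem}\label{thm:groups}
A finite group $G$ of invertible linear maps of $\R^3$ is the group of all affine symmetries of some non-Rupert convex polyhedron if and only if $G\subset O(3)$.
\end{theorem}
Necessity is Theorem~\ref{thm:main}. For sufficiency, fix a finite $G\subset O(3)$ and let $H=G\cup(-G)$. We will place vertices densely along generic circles on the unit sphere $S^2$, with a few isolated vertices to handle reflections. As in~\cite{SY25}, we exclude pairs of unrelated shadows and pairs of nearly identical shadows by separate arguments.

\paragraph{The Construction.}
A \emph{mirror} is the fixed plane of a reflection in $H$. If $g\in H\setminus\{I\}$ and $gX=X$ for a frame $X$, then $X$ spans a mirror.

In each mirror, choose two orthonormal bases $a_1,a_2$ and $b_1,b_2$. Let $\mathcal A$ be the union of the $H$-orbits of all the $a_i$, and $\mathcal B$ that of all the $b_i$. By having the $b_i$ avoid finitely many points, we arrange that $\mathcal A\cap\mathcal B=\emptyset$ and that each $b\in\mathcal B$ lies on just one mirror. Let $m_b$ be a unit normal of that mirror. Fix one further unit vector $z\notin\mathcal A\cup\mathcal B$, and call the points of $\mathcal A\cup\mathcal B\cup\{z\}$ \emph{marked}.

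For $\|n\|>1$, let $\Gamma(n)$ be the circle $\{x\in S^2\mid n^Tx=1\}$. Choose pairwise nonparallel unit vectors $\nu_1,\dots,\nu_{26}$ such that no great circle $(g\nu_j)^\perp\cap S^2$, with $g\in H$, contains a marked point. Let $U_j$ be the open unit ball centered at $L\nu_j$. For $L$ large and $\zeta\in(0,1/4)$ small, the following hold for every choice of $n_j\in U_j$.
\begin{enumerate}
\item[(A)] Every frame $Y$ has $\|Y^Tn_j\|>1$ for at least $25$ indices $j$.
\item[(B)] The marked points have angular distance at least $4\zeta$ from one another and from all circles $\Gamma(gn_j)$ with $g\in H$.
\end{enumerate}
For (A), note that the kernel of $Y^T$ is a line. So by compactness, $\max\{\|Y^T\nu_i\|,\|Y^T\nu_j\|\}$ is bounded away from zero for $i\ne j$. For (B), note that the circles converge uniformly to the great circles above as $L\to\infty$.

Split each $b\in\mathcal B$ into the two points $b^\pm=(\cos\zeta)b\pm(\sin\zeta)m_b$, and define
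\[
Z=\mathcal A\cup\{b^\pm\mid b\in\mathcal B\},\qquad
W=Z\cup\bigcup_{g\in H}\bigcup_{j=1}^{26}\Gamma(gn_j),\qquad r=\cos2\zeta .
\]
Both sets are $H$-invariant. Let $h$ be the support function of $\conv W$. On $S^2$, it is the cosine of the angular distance to $W$. By (B), $h(z)<r$. It remains to choose the $n_j$.

\begin{lemma}\label{lem:generic}
There are $n_j\in U_j$ with the following property. For all frames $X,Y$ and all $\omega\in S^2$, there exist an index $j$ and a unit $\xi\in\R^2$ such that
\begin{enumerate}
\item[(i)] $Y\xi\in\Gamma(n_j)$ and $\|Y^Tn_j\|>1$;
\item[(ii)] $n_j^T(\omega\times Y\xi)\ne0$;
\item[(iii)] $X\xi\notin Z$, and $X\xi\in\Gamma(gn_i)$ with $g\in H$ only if $i=j$ and $X=gY$.
\end{enumerate}
\end{lemma}
\begin{proof}
We count dimensions of semialgebraic sets. Recall that projection does not increase dimension, and that a set with fibers of dimension at most $p$ over a base of dimension $q$ has dimension at most $p+q$~\cite[Sections 2.8 and 9.3]{BCR}.

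Let $\Omega$ be the semialgebraic set of tuples $(n_1,\dots,n_{26},X,Y,\omega)$ for which no suitable $j,\xi$ exist. The triples $(X,Y,\omega)$ form a set of dimension $8$. We show that each fiber of $\Omega$ over a triple has dimension at most $69$. Then $\dim\Omega\le77$, so the projection of $\Omega$ cannot cover the $78$-dimensional set $U_1\times\dots\times U_{26}$.

Fix $(X,Y,\omega)$ and a point of the fiber. By (A), there are $25$ indices $j$ having a unit vector $\xi_j$ that satisfies (i). For each of them, one of the following holds:
\begin{enumerate}
\item[(1)] $n_j^T(\omega\times Y\xi_j)=0$;
\item[(2)] $n_j^T(Y-g^TX)\xi_j=0$ for some $g\in H$ with $X\ne gY$;
\item[(3)] $X\xi_j\in Z$;
\item[(4)] $X\xi_j\in\Gamma(gn_i)$ for some $g\in H$ and some $i\ne j$.
\end{enumerate}
In case (4), draw an edge from $j$ to one such $i$. Every subgraph of the resulting graph has no more edges than vertices, and so has a vertex of degree at most two. Hence the graph is $3$-colorable, and nine of the $25$ indices form a set $J$ spanning no edge. There are finitely many possible $J$, so it suffices to treat one.

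Fix the $17$ vectors $n_i$ with $i\notin J$. We claim that each $n_j$ with $j\in J$ is then confined to a set of dimension at most two. Each unit $\xi_j$ restricts $n_j$ to the plane $n_j^TY\xi_j=1$. Cases (3) and (4) allow only finitely many $\xi_j$, since $i\notin J$ and a great circle meets $\Gamma(gn_i)$ at most twice.

In cases (1) and (2), the vector $\omega\times Y\xi_j$ or $(Y-g^TX)\xi_j$ vanishes for at most two unit $\xi_j$. For every other $\xi_j$, we have a nontrivial homogeneous equation on $n_j$, which cuts the plane $n_j^TY\xi_j=1$ in at most a line. Altogether, $n_j$ lies in finitely many planes and finitely many one-parameter families of lines. This proves the claim, and the fiber has dimension at most $3\cdot17+2\cdot9=69$.
\end{proof}

\paragraph{Excluding All Passages.}
Fix $n_j$ as in Lemma~\ref{lem:generic}.

\begin{lemma}\label{lem:exclude}
Let $K_k$ be $H$-invariant convex bodies converging to $\conv W$ in the Hausdorff metric, with support functions $h_k$. If $H$ contains a reflection, assume also that $K_k=\conv V_k$ for finite sets $V_k$ with $Z\subseteq V_k\subseteq W$. Then for all large $k$ and all frames $X,Y$, there is a unit $\xi\in\R^2$ with
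\[
h_k(Y\xi)\ge\max\{r,\ h_k(X\xi)\}.
\]
\end{lemma}
\begin{proof}
Otherwise, along a subsequence there are frames $X_k\to X$ and $Y_k\to Y$ such that
\begin{equation}\label{eq:contra}
h_k(Y_k\xi)<h_k(X_k\xi)\qquad\text{for every unit $\xi$ with } h_k(Y_k\xi)\ge r .
\end{equation}
Note that $h_k\to h$ uniformly on $S^2$.

\emph{Case 1: $X\ne gY$ for all $g\in H$.} Lemma~\ref{lem:generic} gives $\xi$ with $Y\xi\in W$ and $X\xi\notin W$. Then $h(Y\xi)=1>h(X\xi)$, contradicting~\eqref{eq:contra} for large $k$.

In the remaining cases, $X=gY$ for some $g\in H$. Replacing $Y_k$ by $gY_k$ preserves~\eqref{eq:contra}, so we assume $X=Y$.

\emph{Case 2: $X$ does not span a mirror.} Write $Y_k=R_kX_k$, where $R_k$ is a rotation through an angle $\theta_k\ge0$ about a unit vector $\omega_k$. Then $\theta_k\to0$, and we may assume $\omega_k\to\omega$.

Apply Lemma~\ref{lem:generic} to $(X,X,\omega)$. It gives a point $x_0=X\xi_0$ on a circle $\Gamma(n)$, where $n=n_j$. Only the identity in $H$ fixes $X$, so by (iii), $W$ coincides with $\Gamma(n)$ near $x_0$. By (i), the function $1-n^TX\xi$ changes sign at $\xi_0$ along the unit circle. Using (ii), we can thus choose $x=X\xi$ arbitrarily close to $x_0$ with
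\[
(1-n^Tx)\;n^T(\omega\times x)>0 .
\]
If $x$ is close enough, then $h(x)>r$ and $x$ has a unique nearest point $v$ in $W$, lying on $\Gamma(n)$. This point is reached by moving along the great circle through $x$ and $n/\|n\|$, toward $n$ if $n^Tx<1$ and away from $n$ if $n^Tx>1$. So $v=\alpha x+\beta n$, where $\beta$ has the sign of $1-n^Tx$. Hence $v^T(\omega\times x)=\beta\,n^T(\omega\times x)>0$.

Let $v_k\in K_k$ attain $h_k(X_k\xi)$. Since $v$ is the only point of $\conv W$ attaining $h(x)$, we have $v_k\to v$. For large $k$, it follows that
\[
h_k(Y_k\xi)-h_k(X_k\xi)\ \ge\ v_k^T(R_k-I)X_k\xi\ =\ \theta_k\big(v^T(\omega\times x)+o(1)\big)\ \ge\ 0 .
\]
As $h_k(Y_k\xi)\to h(x)>r$, this contradicts~\eqref{eq:contra}.

\emph{Case 3: $X$ spans a mirror.} Let $m$ be a unit normal of the mirror, and let $a_1,a_2$ and $b_1,b_2$ be its chosen bases. Let $u_k$ and $u_k'$ be the unit normals to the planes of $X_k$ and $Y_k$ that converge to $m$. We compare the distances from the center to the projections of isolated vertices, as in the local theorem of~\cite{SY25}.

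Let $S$ be one of the four sets $\{a_i\}$ and $\{b_i^+,b_i^-\}$, and let $s$ be the corresponding marked point $a_i$ or $b_i$. Choose a unit $\xi_k$ maximizing $\max_{v\in S}v^TY_k\xi_k$. Then
\[
h_k(Y_k\xi_k)\ \ge\ \max_{v\in S}\sqrt{1-(v^Tu_k')^2},
\]
and the right side tends to $1$ or $\cos\zeta$, both of which exceed $r$.

The vector $Y_k\xi_k$ is the normalized projection of a point of $S$ onto the plane of $Y_k$. So $Y_k\xi_k\to s$, and therefore $X_k\xi_k\to s$. By (B), the points of $S$ lie within $\zeta$ of $s$, while the rest of $W$ lies at least $3\zeta$ away. Thus, for large $k$,
\[
h_k(X_k\xi_k)=\max_{v\in S}v^TX_k\xi_k\ \le\ \max_{v\in S}\sqrt{1-(v^Tu_k)^2}.
\]
Combining these bounds with~\eqref{eq:contra} yields, for each of the four sets,
\begin{equation}\label{eq:tilt}
\min_{v\in S}|v^Tu_k|<\min_{v\in S}|v^Tu_k'| .
\end{equation}
For $S=\{a_i\}$, this says $|a_i^Tu_k|<|a_i^Tu_k'|$. Squaring and summing over $i=1,2$ gives $m^Tu_k>m^Tu_k'$. For $S=\{b_i^+,b_i^-\}$ and $u$ near $m$, we have
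\[
\min_{v\in S}|v^Tu|=(\sin\zeta)\,m^Tu-(\cos\zeta)\,|b_i^Tu| .
\]
Since $m^Tu_k>m^Tu_k'$, inequality~\eqref{eq:tilt} now forces $|b_i^Tu_k|>|b_i^Tu_k'|$. Squaring and summing gives $m^Tu_k<m^Tu_k'$, a contradiction.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:groups}]
Take finite $H$-invariant sets $V_k$ with $Z\subseteq V_k\subseteq W$ that converge to $W$. Fix $k$ large enough that $\conv V_k$ is a polyhedron satisfying the conclusion of Lemma~\ref{lem:exclude}. We add three orbits of vertices to remove any unwanted symmetry.

Choose unit vectors $z_1,z_2,z_3$ so close to $z$ that $h(z_i)<r$. Taking them generic, we may assume that they are linearly independent, lie in different $G$-orbits, and satisfy
\begin{equation}\label{eq:generic}
z_i^Tgz_j\ne z_i^Tz_j\qquad\text{for } i\ne j \text{ and } g\in G\setminus\{I\}.
\end{equation}
Choose distinct numbers $r_1,r_2,r_3<r$, and let
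\[
P=\conv\big(V_k\cup r_1Gz_1\cup r_2Gz_2\cup r_3Gz_3\big).
\]
If the $r_i$ are close enough to $r$, then $r_iz_i$ is the unique maximizer of $z_i^Tx$ on $P$. So all the added points are vertices.

On $S^2$, we have $h_k\le h_P\le\max\{r,h_k\}$, and $h_k$ is even. Given frames $X$ and $Y$, the vector $\xi$ from Lemma~\ref{lem:exclude} therefore satisfies
\[
w_P(X\xi)\le2\max\{r,h_k(X\xi)\}\le2h_k(Y\xi)\le w_P(Y\xi).
\]
By~\eqref{eq:width}, $P$ is not Rupert.

Clearly $G$ preserves $P$. Conversely, by Theorem~\ref{thm:main}, any affine symmetry $Q$ of $P$ is an isometry. The smallest ball containing $P$ is the unit ball, because $V_k=-V_k\subset S^2$. So $Q\in O(3)$. It permutes the vertices of norm $r_i$, and hence $Qz_i=g_iz_i$ for some $g_i\in G$. Then $z_i^Tz_j=z_i^Tg_i^{-1}g_jz_j$, and~\eqref{eq:generic} gives $g_1=g_2=g_3$. Since the $z_i$ form a basis, $Q=g_1\in G$.
\end{proof}

The same construction shows that the exception for $\pm I$ in Corollary~\ref{cor:affine}(b) is needed.

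\begin{corollary}\label{cor:stable}
There is a centrally symmetric polyhedron $P$ such that no convex body sufficiently close to $P$ in the Hausdorff metric is Rupert.
\end{corollary}
\begin{proof}
Take $H=\{\pm I\}$, which contains no reflection. If convex bodies $K_k$ converge to $\conv W$, then so do the $H$-invariant bodies $(K_k-K_k)/2$, whose support functions are $w_{K_k}/2$. By Lemma~\ref{lem:exclude} and~\eqref{eq:width}, $K_k$ is not Rupert for large $k$. Hence an open neighborhood of $\conv W$ contains no Rupert body. Let $P$ be any centrally symmetric polyhedron in this neighborhood.
\end{proof}

\section{Conclusion.}
A convex polyhedron in $\R^3$ can fail to be Rupert only if all of its affine symmetries are isometries, and its symmetry group is subject to no other restriction. For the Platonic, Archimedean, and Catalan solids, this settles Rupert's property on the entire affine class apart from the original shape. It also marks the limit of approximate computation. Failure of Rupert's property can survive all small perturbations, but never for a polyhedron with a rotation or reflection among its symmetries.

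Two parts of our argument rely on compactness and are not quantitative. We do not know the best constant $c_P$ in Theorem~\ref{thm:rate} for any of the classical solids. Nor do we know how few vertices suffice in Theorem~\ref{thm:groups} for a given group. The first of these is a natural target for the high-precision methods of~\cite{GG}.

\end{document}
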